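# Evaluating Regulatory Policies without a Pre-treatment Period: Identification under Copula and Response Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many regulations apply to one group and not to another throughout the sample. Difference-in-differences then cannot separate their effect from selection. We show that the two can be separated nonparametrically under the copula stability assumption of Ghanem, Kédagni and Mourifié (2023) and a rank-preserving policy response that is stable over time. Suppose that untreated outcomes are continuous with full support and that the policy creates at most one mass point, at a floor. If the policy leaves the upper tail unaffected, two post-treatment cross-sections with growth at every quantile point-identify the counterfactual at all ranks that are ever above the floor. With no restriction on where the policy bites, three cross-sections suffice when control-group growth is positive, pro-poor in one interval and pro-rich in the other. For smooth positive growth we find the exact boundary: three suitable dates identify the counterfactual locally, unless growth is additive on some scale, in which case no finite set of dates does. For arbitrary outcome distributions we give sharp bounds and finite-sample confidence bands. Under further conditions, we allow for heterogeneous responses and identify the welfare effect of floors that have never been tried.

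## 1. Introduction

Wage floors, caps and statutory thresholds are often older than the data used to study them. One jurisdiction has the rule in every sample year and another never has it. To assess such a rule by a social welfare criterion, we need the distribution of outcomes that the regulated group would have had without it.

Changes-in-changes (Athey and Imbens, 2006) recovers counterfactual distributions under selection on unobservables. Ghanem, Kédagni and Mourifié (2023), henceforth GKM, extend this to the mass points that regulations create. They assume that the copula between the untreated outcome and group membership is stable over time. Both methods learn the selection bias from a period in which the two groups face the same rule. The linear model suggests that such a period is indispensable. If

$$Y_t=\mu_t+\alpha D+\theta D+\varepsilon_t$$

in every period, no amount of data separates the selection bias $\alpha$ from the policy effect $\theta$.

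This paper shows that the linear model is misleading on this point. Under copula stability, selection is a fixed distortion of *ranks*. A rule that does not change is naturally modeled as a fixed distortion of *levels*. Growth carries ranks across levels, and this can tell the two distortions apart. In the continuous case, the cdfs $A_t$ of the control group and $B_t$ of the treated group satisfy

$$B_t=\Gamma\circ A_t\circ r^{-1},$$

where the selection map $\Gamma$ and the policy response $r$ are unknown increasing functions.

Our main results take untreated outcomes to be continuous with full support and allow the policy to create a mass point at a floor. They concern the ranks that are above the floor in at least one period.

- If the policy does not affect sufficiently high outcomes, the counterfactual is point identified if and only if no treated quantile above the floor is constant over time. Two periods can suffice, and the cutoff need not be known (Theorem 1(i)).
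- If the policy may affect every outcome, two periods never suffice. Three do when control-group growth is positive, pro-poor in one interval and pro-rich in the other (Theorem 1(ii)).
- If control quantiles grow smoothly, three suitable dates identify the counterfactual locally if and only if growth is not additive on any scale (Theorem 2).

We then remove all continuity requirements and derive sharp bounds, along with confidence bands that are valid in finite samples. We also relax rank preservation in two directions, and we identify the welfare effect of higher floors when the response scales with the floor.

These results have a price. GKM leave the treatment effect unrestricted, whereas we require that units with the same untreated outcome respond in the same way in every period.

The paper proceeds as follows. Section 2 gives the framework and the identification results. Section 3 turns to social welfare parameters and Section 4 to inference. Proofs are in Appendix A.

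### Related Literature

Nonlinear difference-in-differences has been extended to designs in which units are already treated at baseline (de Chaisemartin and D'Haultfœuille, 2018; D'Haultfœuille, Hoderlein and Sasaki, 2023; Chen, 2026). These methods draw their identifying variation from changes in treatment. In our setting no unit's treatment ever changes. Hausman and Taylor (1981) identify the effects of time-invariant regressors in linear panels by using covariates that are uncorrelated with the individual effect. We use no covariates.

Standing regulations are usually evaluated by restricting the shape of the counterfactual distribution (Meyer and Wise, 1983; Saez, 2010). Blomquist et al. (2021) show that a single budget set does not identify the response to a kink without such restrictions. The idea that nominal growth changes the bite of a fixed rule is central to Lee (1999) and Saez (2003). Lee's design takes latent wage distributions to have a common shape across states, and Haanwinckel (2023) documents its sensitivity to regional heterogeneity. We place no shape restriction on either group in the main results. The premise that a minimum wage leaves the upper tail alone is used by Cengiz et al. (2019).

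The closest technical antecedents are Torgovitsky (2015) and D'Haultfœuille and Février (2015), who iterate quantile maps to identify nonseparable models with discrete instruments. Related iterations appear in Guerre, Perrigne and Vuong (2009) and Ishihara (2020). The proof of Theorem 1(i) borrows this device. In those papers an instrument or a change over time moves the regressor, whereas here time moves only the outcome. That few maps commute with a given group of homeomorphisms is also a classical theme in one-dimensional dynamics (Navas, 2011). To our knowledge, the identification results below are new.

## 2. Analytical Framework and Main Identification Results

Group $D=1$ is regulated in every period and group $D=0$ in none:

$$Y_t=Y_{t1}D+Y_{t0}(1-D),\qquad t=1,\dots,T.$$

Let $p=\mathbb P(D=1)\in(0,1)$ and $q=1-p$. We write

$$A_t\equiv F_{Y_t|D=0},\qquad B_t\equiv F_{Y_t|D=1},\qquad G_t\equiv F_{Y_{t0}|D=1}.$$

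Repeated cross-sections reveal $A_t$ and $B_t$. The target is $G_t$. For a cdf $F$ and $u\in(0,1)$, let $Q_F(u)=\inf\{x\in\mathbb R:F(x)\ge u\}$, and abbreviate $Q_t\equiv Q_{G_t}$. Powers of a map denote iterates. Outcomes are real-valued unless stated otherwise.

### 2.1 Identifying Assumptions

The first assumption is that of GKM.

**Assumption 1 (Copula stability).** There is a copula $C$ such that $\mathbb P(Y_{t0}\le x,D=0)=C(F_{Y_{t0}}(x),q)$ for all $t$ and $x$.

It allows the two groups to differ arbitrarily in any given period, and it does not restrict how the control distribution evolves. For the second assumption, call a subset of the plane a *chain* if any two of its points are ordered componentwise.

**Assumption 2 (Response stability).** There is a closed chain $R$ such that $\mathbb P\big((Y_{t0},Y_{t1})\in R\mid D=1\big)=1$ for all $t$.

The leading case is $Y_{t1}=r(Y_{t0})$ for an unknown nondecreasing $r$. This is a time-invariant version of the counterfactual mapping of Vuong and Xu (2017). Flat parts of $r$ produce bunching and jumps produce holes. Average and quantile effects may still change over time, because the distribution of $Y_{t0}$ does.

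**Example 1 (Minimum wage with spillovers).** A nominal floor $c$ raises all wages below some $x_*$ to $c$, and changes higher wages by an unknown amount that preserves their order.

**Example 2 (Tax kink).** With isoelastic preferences and a fixed kink at $k$, earnings are $r(x)=\min\{x,\max\{k,\lambda x\}\}$, where $\lambda\in(0,1)$ depends on the elasticity.

We call $(\tilde G_t)_t$, with quantile functions $(\tilde Q_t)_t$, a *candidate* if it is the counterfactual of some structure that satisfies Assumptions 1 and 2 and generates $(A_t,B_t)_t$. A quantile is *point identified* if all candidates agree on it.

**Lemma 1.** *$(\tilde G_t)_t$ is a candidate if and only if, for all $s,t,x,x',u,v$,*

$$A_t(x)<A_s(x')\ \Longrightarrow\ \tilde G_t(x)\le \tilde G_s(x'),\tag{2.1}$$

$$Q_{B_s}(v)<Q_{B_t}(u)\ \Longrightarrow\ \tilde Q_s(v)\le \tilde Q_t(u).\tag{2.2}$$

**Remark 1.** Outcomes must be measured in comparable units. A permanent difference in price levels between the groups is also a fixed distortion of levels, and it would be counted as part of $r$.

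### 2.2 Main Identification Result

The next assumption is imposed on the true structure only. Competing candidates may be discrete or mixed.

**Assumption 3 (Regular floor).** Each $A_t$ and $G_t$ is continuous and strictly increasing on $\mathbb R$. In the treated group $Y_{t1}=r(Y_{t0})$, where $r$ is nondecreasing and left-continuous. For some $x_*\in[-\infty,\infty)$, $r$ is constant on $(-\infty,x_*]$ and strictly increasing on $(x_*,\infty)$.

The case $x_*=-\infty$ has no mass point. Let $u_*\equiv\min_tG_t(x_*)$. This is the smallest share of the treated group observed at the floor in any period.

The *growth map* $\phi_{st}\equiv A_s^{-1}\circ A_t$ sends each control quantile in period $t$ to the same quantile in period $s$. A *composite growth map* is a finite composition of growth maps. We use three conditions.

**(LR) Limited reach.** For some finite $\bar y$, treated units have $Y_{t1}=Y_{t0}$ whenever either outcome exceeds $\bar y$.

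**(MV) Movement.** There is no $x>x_*$ with $A_1(x)=\dots=A_T(x)$.

**(GI) Growth incidence.** There are a continuous strictly increasing $h:\mathbb R\to\mathbb R$ and composite growth maps $\psi_-,\psi_+$ such that $h\circ\psi_--h$ is positive and nonincreasing, while $h\circ\psi_+-h$ is strictly increasing and positive somewhere.

Under Assumptions 1–3, $Q_s=\phi_{st}\circ Q_t$ and $Q_{B_t}=r\circ Q_t$. So (MV) says that no observed treated quantile above the floor is the same in all periods.

Condition (GI) involves the control group only. For log wages, take $h$ to be the identity, $\psi_-=\phi_{21}$ and $\psi_+=\phi_{32}$. Then (GI) holds if all control quantiles grow, at a rate that weakly falls with rank between periods 1 and 2 and strictly rises with rank between periods 2 and 3.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) Suppose (LR) holds and is required of all candidates, each with its own cutoff. Then $Q_1,\dots,Q_T$ are point identified on $(u_*,1)$ if and only if (MV) holds.*

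*(ii) With no restriction on the reach of the policy, $Q_1,\dots,Q_T$ are point identified on $(u_*,1)$ if (GI) holds. They never are if $T\le2$.*

*(iii) In either identified case, the identified set of $Q_t(u)$ for $0<u\le u_*$ is $(-\infty,Q_t(u_*)]$.*

The response above the floor then follows from $Q_{B_t}=r\circ Q_t$.

To see why (i) holds, consider a rank that is within reach of the policy in period 1 and beyond it in period 2. Its untreated outcome in period 2 is observed. The control group's growth map gives its untreated outcome in period 1, and so reveals the response at that level. In period 2 the same level is occupied by a lower rank, whose untreated outcome is now known. The argument repeats down to the floor.

In (ii) there is no unaffected rank to start from. Any candidate amounts to a relabeling $z$ of untreated outcomes that commutes with the growth maps. Pro-poor growth cannot enlarge the error $|h(z(x))-h(x)|$, so the largest error on a half-line occurs within one growth step of its endpoint. Pro-rich growth strictly enlarges any nonzero error. The largest error must therefore be zero.

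**Corollary 1 (Closed form).** *Suppose Assumptions 1–3 and (LR) hold and $A_2<A_1$ on $(x_*,\infty)$. Let $\chi=Q_{B_2}\circ B_1$. For each $u>G_1(x_*)$ and all sufficiently large $k$,*

$$Q_1(u)=\phi_{21}^{-k}\circ\chi^{k}\circ Q_{B_1}(u).$$

**Corollary 2 (Location and scale).** *Suppose Assumptions 1–3 hold and $A_t(x)=A((x-\mu_t)/\sigma_t)$ for some cdf $A$. With no restriction on reach, $Q_1,\dots,Q_T$ are point identified on $(u_*,1)$ if and only if the points $(\mu_t,\sigma_t)$ do not lie on one line.*

Corollary 2 does not require the treated group's distribution to have the shape $A$.

### 2.3 Connection to Two-Way Fixed Effects

We now ask exactly when the lesson of the linear model is correct. Let calendar time $t$ range over $(0,1)$, and suppose finitely many dates are sampled. The rank $u_*$ refers to the sampled dates.

Growth is *additive on some scale* if there are a continuous strictly increasing $h$ on $(x_*,\infty)$ and numbers $\mu_t$ such that

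$$h(\phi_{st}(x))=h(x)+\mu_s-\mu_t\qquad\text{for all }s>t,\ x>x_*.$$

The counterfactual is *locally identified* if there are a sampled date $t$, a rank $u$ and $\eta>0$ such that every candidate with $|\tilde Q_t(u)-Q_t(u)|<\eta$ equals the truth on $(u_*,1)$ at all sampled dates. In words, approximate knowledge of one counterfactual quantile determines all quantiles above $u_*$ exactly.

**Theorem 2.** *Suppose Assumptions 1–3 hold for $t\in(0,1)$, and $(t,x)\mapsto A_t(x)$ is three times continuously differentiable with $\partial_xA>0>\partial_tA$. Impose no restriction on reach.*

*(i) If growth is additive on some scale, no finite set of dates locally identifies the counterfactual.*

*(ii) Otherwise there is $t_0$ such that the three dates $t_0-\delta,\ t_0,\ t_0+\delta$ locally identify it for every sufficiently small $\delta>0$. The rank $u$ and the tolerance $\eta$ do not depend on $\delta$.*

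Among smoothly growing economies, then, the additive time effect of the two-way fixed effects model is, up to a change of scale, the only obstacle to local identification.

### 2.4 Discrete and Mixed Outcomes

We now drop Assumption 3 and allow any distributions $A_t$ and $B_t$. Prior information takes the following form.

**Assumption 4 (Envelope).** In the treated group, $\underline\rho(Y_{t1})\le Y_{t0}\le\overline\rho(Y_{t1})$ almost surely, for known nondecreasing left-continuous functions $\underline\rho,\overline\rho:\mathbb R\to[-\infty,\infty]$.

For (LR) with a known cutoff, take $\overline\rho(y)=\max\{y,\bar y\}$, and take $\underline\rho(y)=y$ for $y>\bar y$ and $-\infty$ otherwise. In this subsection the treated group's untreated outcome may equal $\pm\infty$, so that uninformative bounds are attained. Finite envelopes rule out these values.

Read a triple $(t,x,u)$, with $x\in\mathbb R$ and $u\in(0,1)$, as the statement $Q_t(u)\le x$. A *step* leads from $(t,x,u)$ to $(s,x',v)$ in three cases:

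- (a) $s=t$, $x'\ge x$ and $v\le u$;
- (b) $v=u$ and $A_t(x)<A_s(x')$;
- (c) $x'=x$ and $Q_{B_s}(v)<Q_{B_t}(u)$.

A triple is an *upper seed* if $\overline\rho(Q_{B_t}(u))\le x$, and a *lower seed* if $x<\underline\rho(Q_{B_t}(u))$. Let $S^+$ be the set of triples that can be reached from an upper seed in finitely many steps. Let $S^-$ be the set of triples from which a lower seed can be so reached. For a set $S$ of triples, define

$$Q^S_t(u)\equiv\sup_{v<u}\ \inf\{x:(t,x,v)\in S\}.$$

**Theorem 3.** *Assumptions 1, 2 and 4 are compatible with $(A_t,B_t)_t$ if and only if $S^+\cap S^-=\emptyset$. In that case every compatible counterfactual satisfies*

$$Q^{LB}_t(u)\equiv Q_t^{(S^-)^c}(u)\ \le\ Q_t(u)\ \le\ Q_t^{S^+}(u)\equiv Q^{UB}_t(u).$$

*Each bound is attained by one compatible structure, simultaneously for all $t$ and $u$.*

Step (b) transports information at a fixed rank, as in GKM. Step (c) transports it at a fixed level. As in revealed preference analysis (Afriat, 1967), finite sequences of elementary comparisons exhaust the content of the model.

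### 2.5 Heterogeneous Responses

Assumption 2 excludes the possibility that one worker gets a raise while another with the same untreated wage loses her job. We give two results that allow this.

#### 2.5.1 Random displacement

Suppose a treated unit with $Y_{t0}=x$ receives $r(x)>c$ with probability $\pi(x)$. Otherwise its outcome is recorded at or below the floor $c$, because it bunches, evades the rule or loses its job. Those lower outcomes are unrestricted.

Let $\mathcal M$ be the class of such structures that satisfy Assumption 1 and the following conditions:

- each $G_t$ has a continuous positive density $g_t$;
- for some $x_*$, $\pi$ is zero on $(-\infty,x_*]$ and is continuous and positive on $(x_*,\infty)$;
- $r$ is an increasing $C^1$ diffeomorphism from $(x_*,\infty)$ onto $(c,\infty)$;
- $r(x)=x$ and $\pi(x)=1$ for all large $x$.

Write $b_t$ for the density of $B_t$ on $(c,\infty)$.

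**Theorem 4.** *Let $T=3$ and let the true structure be in $\mathcal M$. Suppose each $A_t$ is continuous and strictly increasing, $A_3<\min\{A_1,A_2\}$, and $b_2/b_1$ is not constant on any interval. Then $x_*$, $r$, $\pi$ and the restrictions of the $G_t$ to $(x_*,\infty)$ are point identified within $\mathcal M$.*

Displacement, spillovers and selection are thus separated with no change in policy.

#### 2.5.2 Unrestricted heterogeneity

Let $T=2$ and $\phi=\phi_{21}$. Let $\mathcal M'$ be the class of structures that satisfy Assumption 1 and the following conditions:

- each $G_t$ is continuous, and (LR) holds with a known cutoff $\bar y$;
- the conditional distribution of $Y_{t1}$ given $Y_{t0}$ and $D=1$ is the same in both periods;
- on $(-\infty,\bar y]$, $G_2$ has a nondecreasing density with respect to $G_1$.

The last condition is a shape restriction, and it takes the place of rank preservation. Let $m$ be the restriction of the distribution $B_1$ to $(-\infty,\bar y]$, and let $\lambda=dB_2/dB_1$ on that set. Let $\lambda^*$ be the nondecreasing rearrangement of $\lambda$ under $m$, defined on $[0,B_1(\bar y)]$. Put $L(a)=\int_0^a\lambda^*$.

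**Theorem 5.** *Let the true structure be in $\mathcal M'$. Suppose each $A_t$ is continuous and strictly increasing, $A_2<A_1$, and $B_2(\bar y)<B_1(\bar y)$. For $x\le\bar y$, let $k\ge1$ be the first integer with $\phi^k(x)>\bar y$. Then*

$$G_1(x)\le \overline G(x)\equiv L^{k-1}\big(B_2(\phi^k(x))\big).$$

*One structure in $\mathcal M'$ that generates the data attains this bound for all $x\le\bar y$.*

We set $\overline G=B_1$ above $\bar y$, where it equals $G_1$.

## 3. Policy-relevant parameters: Social welfare effects of standing and untried regulations

For weights $\omega\ge0$, GKM define the social welfare treatment effect on the treated. In period $t$ it is

$$SWTT_\omega=\int_0^1\omega(u)\big(Q_{B_t}(u)-Q_t(u)\big)\,du .$$

It includes the average effect ($\omega=1$) and the Gini welfare effect ($\omega(u)=2(1-u)$). We consider weights for which the integrals below are well defined.

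### 3.1 The regulation in force

In the identified cases of Theorem 1, $SWTT_\omega$ is point identified whenever $\omega$ vanishes on $(0,u_*]$. Under Theorem 3, substituting $Q_t^{UB}$ and $Q_t^{LB}$ gives its sharp lower and upper bounds, because each is attained at all ranks at once. Under Theorem 5, substituting $Q_{\overline G}$ gives its sharp upper bound in period 1.

### 3.2 Floors that have never been tried

Often both groups have a floor, and the question is whether to raise it. Let $X_t$ be the log wage in the absence of any floor. Suppose that a log floor $c$ produces the log wage

$$r_c(X_t)=c+\varrho(X_t-c).$$

The unknown function $\varrho$ is continuous. It is zero on $(-\infty,\kappa]$ for some unknown finite $\kappa$, strictly increasing thereafter, and equal to the identity for large arguments. This says that scaling the floor and the unregulated wage by the same factor scales the regulated wage by that factor.

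**Corollary 3.** *In this model, suppose group $d$ has the known floor $c_d$ in both of two periods, with $c_0<c_1$. Suppose $(X_t,D)$ satisfies Assumption 1, the cdfs of $X_t$ given $D$ are continuous and strictly increasing, and all their quantiles rise from period 1 to period 2. Within this class, $\varrho$ is point identified. So is the distribution of $r_c(X_t)$ in group $d$, for every $c\ge c_d$.*

The welfare effect of any increase in the floor is therefore point identified, although the data contain no increase.

## 4. Inference

Suppose each of the $2T$ group-period cells has an i.i.d. sample of size at least $n$. Dependence across cells is unrestricted. Let $\hat A_t$ and $\hat B_t$ be the empirical cdfs, fix $\alpha\in(0,1)$, and set

$$\epsilon=\sqrt{\log(4T/\alpha)/(2n)}.$$

Define sample steps and seeds by keeping (a) and making these replacements:

- in (b), require $\hat A_t(x)+2\epsilon<\hat A_s(x')$;
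- in (c), require $Q_{\hat B_s}(v+\epsilon)<Q_{\hat B_t}(u-\epsilon)$;
- use $Q_{\hat B_t}(u+\epsilon)$ for upper seeds and $Q_{\hat B_t}(u-\epsilon)$ for lower seeds.

Quantiles equal $-\infty$ at arguments $\le0$ and $+\infty$ at arguments $\ge1$, and we set $\underline\rho(-\infty)=-\infty$ and $\overline\rho(\infty)=\infty$. The construction in Theorem 3 then yields a band $[\hat Q^{LB}_t,\hat Q^{UB}_t]$.

**Theorem 6.** *Suppose Assumptions 1, 2 and 4 hold.*

*(i) For every $n$, on an event of probability at least $1-\alpha$, the band contains $[Q_t^{LB}(u),Q_t^{UB}(u)]$ for all $t$ and $u$.*

*(ii) Suppose also that Assumption 3 holds, that each $A_t$ and $G_t$ has a continuous positive density, and that one of the following holds:*

1. *the envelope is that of (LR) with a known cutoff, and (MV) holds;*
2. *(GI) holds with $h\in C^1$, $h'>0$ and $(h\circ\psi_+-h)'>0$, and $\underline\rho(r(x))$ and $\overline\rho(r(x))$ are finite for all large $x$.*

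*Then for each compact subset of $(u_*,1)$ there is a constant $K$, depending on the true structure, with the following property. For all large $n$, on the event in (i), the band has width at most $K\epsilon$ on that subset.*

In case 2, any finite prior bound on upper-tail effects, however loose, yields the root-$n$ rate. The band needs no smoothing parameter, and the researcher need not know whether the counterfactual is point identified.

## 5. Conclusion

Under copula stability and a stable policy response, growth in the control group can do the work of a pre-treatment period. With regular outcomes and smooth positive growth, local identification is impossible exactly when time effects are additive on some scale. For global identification, our conditions are necessary and sufficient under limited reach and for location-scale growth. In general (GI) is only shown to be sufficient.

## Appendix A. Proofs of the main results

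We repeatedly use that $Q_F(u)\le x$ if and only if $F(x)\ge u$. The variable $U$ is uniform on $(0,1)$.

### A.1 Proof of Lemma 1

The proof also applies when the counterfactual takes values in $[-\infty,\infty]$.

*Necessity.* Let $w=F_{Y_{t0}}(x)$. Assumption 1 gives $qA_t(x)=C(w,q)$ and $p\tilde G_t(x)=w-C(w,q)$. Both right-hand sides are nondecreasing in $w$, which yields (2.1).

Under Assumption 2, the events $\{Y_{t0}\le x\}$ and $\{Y_{t1}\le y\}$ are almost surely nested in the treated group. The joint cdf is thus $\min\{\tilde G_t(x),B_t(y)\}$, that is,

$$(Y_{t0},Y_{t1})\mid D=1\ \sim\ (\tilde Q_t(U),Q_{B_t}(U)).\tag{A.1}$$

Hence $(\tilde Q_t(u),Q_{B_t}(u))\in R$ for almost every $u$. By left-continuity and closedness this holds for every $u$, which yields (2.2).

*Sufficiency.* Generate the treated group by (A.1), and let both potential outcomes equal $Q_{A_t}(U)$ in the control group. By (2.2), the points $(\tilde Q_t(u),Q_{B_t}(u))$ form a chain. Its closure is also a chain and serves as $R$.

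By (2.1), the points $(a,g)=(A_t(x),\tilde G_t(x))$, together with $(0,0)$ and $(1,1)$, form a chain. So $qa+pg\mapsto qa$ is well defined, nondecreasing and 1-Lipschitz. Extend it to a function $f$ on $[0,1]$ by continuity and linear interpolation. Then

$$C(w,v)=f(w)\min\{v/q,1\}+(w-f(w))\max\{v-q,0\}/p$$

is a copula that satisfies Assumption 1. ∎

### A.2 Three Additional Results

Given quantile functions $(\tilde Q_t)_t$, put $z_t\equiv\tilde Q_t\circ G_t$. Under Assumption 3, each $z_t$ is nondecreasing and left-continuous.

**Lemma A.1.** *Under Assumptions 1–3, $(\tilde Q_t)_t$ is a candidate if and only if (1) $z_s\circ\phi_{st}=\phi_{st}\circ z_t$ for all $s,t$, and (2) all $z_t$ equal a common function $z$ on $(x_*,\infty)$.*

*Proof.* When the $A_t$ are continuous and strictly increasing, (2.1) says that $\tilde G_t(x)\le\tilde G_s(x')$ for all $x'>\phi_{st}(x)$. By right-continuity and symmetry in $(s,t)$, this is equivalent to

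$$\tilde G_t=\tilde G_s\circ\phi_{st},\quad\text{that is,}\quad\tilde Q_s=\phi_{st}\circ\tilde Q_t .\tag{A.2}$$

The truth also satisfies (A.2), so (A.2) is equivalent to (1).

Since $Q_{B_t}=r\circ Q_t$, condition (2.2) says that $r(x)<r(x')$ implies $z_s(x)\le z_t(x')$. Now $r(x)<r(x')$ holds exactly when $x<x'$ and $x'>x_*$. Letting $x\uparrow x'$ and exchanging $s$ and $t$ gives (2). Conversely, (2) gives $z_s(x)\le z_s(x')=z_t(x')$. ∎

We record three consequences.

- For a candidate, $z(\phi_{st}(x))=\phi_{st}(z(x))$ whenever $x$ and $\phi_{st}(x)$ both exceed $x_*$.
- If $z$ is the identity, then $\tilde Q_t=Q_t$ on $(G_t(x_*),1)$. By (A.2), the candidate then equals the truth on $(u_*,1)$ in every period.
- If a continuous nondecreasing $z:\mathbb R\to\mathbb R$ commutes with all growth maps, then $(z\circ Q_t)_t$ is a candidate.

**Lemma A.2.** *Assume (MV). Suppose $\mathcal O\subseteq(x_*,\infty)$ contains all large numbers, and contains every $x>x_*$ for which some $\phi_{st}(x)$ lies in $\mathcal O$. Then $\mathcal O=(x_*,\infty)$.*

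*Proof.* Let $a=\inf\{x:[x,\infty)\subseteq\mathcal O\}$, and suppose $a>x_*$. By (MV), $\phi_{st}(a)>a$ for some $s,t$. By continuity, $\phi_{st}(x)>a$ for all $x$ near $a$. So $\mathcal O$ contains a neighborhood of $a$, a contradiction. ∎

Apply this to $\mathcal O=\{x>x_*:z(x)=x\}$. Under (MV), a candidate whose $z$ is the identity for large $x$ equals the truth on $(u_*,1)$.

**Lemma A.3 (Maximum principle).** *Let $\psi_-,\psi_+$ be increasing homeomorphisms of $\mathbb R$ that exceed the identity on $[x_0,\infty)$. Let $z:[x_0,\infty)\to\mathbb R$ be nondecreasing and commute with both. Put $I_1=[x_0,\psi_+(\psi_-(x_0))]$, and let $J$ be an interval containing $I_1$ and $z(I_1)$. Suppose that, for some continuous strictly increasing $h$, the function $h\circ\psi_--h$ is nonincreasing on $J$ and $h\circ\psi_+-h$ is strictly increasing on $J$. Then $z$ is the identity.*

*Proof.* Let $d(a,b)=|h(a)-h(b)|$. For distinct $a,b\in J$,

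$$d(\psi_-(a),\psi_-(b))\le d(a,b)<d(\psi_+(a),\psi_+(b)).$$

Let $I_0=[x_0,\psi_-(x_0)]\subseteq I_1$ and $M=\sup_{x\in I_0}d(x,z(x))$. This is finite because $z$ is monotone.

Since $\psi_-$ has no fixed point in $[x_0,\infty)$, the intervals $\psi_-^k(I_0)$, $k\ge0$, cover $[x_0,\infty)$. Each $x\in I_1$ is therefore reached from $I_0$ by iterating $\psi_-$ inside $I_1$. Commutation gives $d(x,z(x))\le M$ on $I_1$.

Choose $x_j\in I_0$ with $(x_j,z(x_j))\to(a,b)$ and $d(a,b)=M$. By monotonicity of $z$, both $a$ and $b$ lie in $J$. Since $\psi_+(x_j)\in I_1$,

$$d(\psi_+(a),\psi_+(b))=\lim_j d\big(\psi_+(x_j),z(\psi_+(x_j))\big)\le M=d(a,b).$$

This forces $a=b$, so $M=0$. Iterating $\psi_-$ extends the identity from $I_0$ to $[x_0,\infty)$. ∎

### A.3 Proof of Theorem 1

(i) Under (LR), $r(x)=x$ for large $x$. For a candidate satisfying (LR), (A.1) and left-continuity give $\tilde Q_t(u)=Q_{B_t}(u)$ for $u$ near 1. Thus $z(x)=x$ for large $x$, and (MV) gives identification by Lemma A.2.

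If (MV) fails at $x_0>x_*$, every growth map fixes $x_0$ and hence commutes with $z(x)=\max\{x,x_0\}$. The candidate $(z\circ Q_t)_t$ satisfies (LR) with cutoff $\max\{\bar y,x_0\}$. It differs from the truth on $(u_*,G_t(x_0))$.

(ii) Under (GI), $\psi_-$ has no fixed point, so (MV) holds. Write $\psi_-$ and $\psi_+$ as compositions of growth maps. Choose $x_0>x_*$ so large that $\psi_+$ exceeds the identity on $[x_0,\infty)$ and, starting from any $x\ge x_0$, all intermediate values in both compositions exceed $x_*$. Every candidate's $z$ then commutes with $\psi_-$ and $\psi_+$ on $[x_0,\infty)$. Lemma A.3 with $J=\mathbb R$ shows that $z$ is the identity there, and Lemma A.2 gives identification.

Now let $T\le2$. If (MV) fails, the candidate in (i) differs from the truth. If it holds, then $T=2$ and $\phi_{21}$ has no fixed point above $x_*$. The map $z=\phi_{21}$ commutes with all growth maps and gives a different candidate.

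(iii) For $u\le u_*$, monotonicity and identification above $u_*$ give $\tilde Q_t(u)\le Q_t(u_*)$. Conversely, take any $y\le Q_t(u_*)$. Set $\tilde Q_t=y$ on $(0,u_*]$ and $\tilde Q_t=Q_t$ on $(u_*,1)$, and define the other periods by (A.2). Each $z_s$ is still the identity on $(x_*,\infty)$, so this is a candidate by Lemma A.1. It satisfies (LR) if the truth does. ∎

### A.4 Proofs of Corollaries 1 and 2

*Corollary 1.* For $x>x_*$ we have $B_1(r(x))=G_1(x)$, so $\chi(r(x))=r(\phi_{21}(x))$. Because $\phi_{21}$ exceeds the identity on $(x_*,\infty)$, we have $\phi_{21}^k(x)\uparrow\infty$. Thus $\chi^k(r(x))=r(\phi_{21}^k(x))=\phi_{21}^k(x)$ for large $k$. Take $x=Q_1(u)$. ∎

*Corollary 2.* Here $\phi_{st}(x)=\mu_s+\sigma_s(x-\mu_t)/\sigma_t$. The points $(\mu_t,\sigma_t)$ are collinear exactly when all $\sigma_t$ are equal, or $\mu_t+a\sigma_t=b$ for some $a,b$ and all $t$. In the first case the growth maps commute with every translation. In the second they all fix $b$ and commute with every dilation about $b$. Either way there are other candidates.

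If the points are not collinear, some growth map $\psi_+$ has slope above one, and another growth map moves its fixed point. These two maps do not commute, so their commutator is a nonzero translation. Let $\psi_-$ be this translation or its inverse, whichever moves points up. Then (GI) holds with $h$ equal to the identity. ∎

### A.5 Proof of Theorem 2

(i) Growth is positive, so $\mu_s>\mu_t$ for $s>t$. Iterating one growth map shows that $h$ is unbounded above. For $a>0$, let $z^a=h^{-1}(h+a)$ on $(x_*,\infty)$, and let $z^a$ be the identity elsewhere.

Let $T$ be the last sampled date, and set $z_t=\phi_{tT}\circ z^a\circ\phi_{Tt}$ and $\tilde Q_t=z_t\circ Q_t$. Condition (1) of Lemma A.1 holds by construction. By additivity, $z^a$ commutes with $\phi_{Tt}$ on $(x_*,\infty)$, so (2) holds with $z=z^a$. These candidates differ from the truth on $(u_*,1)$ and converge to it at every date and rank as $a\downarrow0$.

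(ii) Let $v=-\partial_tA/\partial_xA>0$. Each control quantile path $X(t)$ solves $X'=v(t,X)$. Suppose $\partial_t\partial_x\log v$ vanished on $(0,1)\times(x_*,\infty)$. Then $v(t,x)=v_1(t)v_2(x)$ there, and growth would be additive with $h'=1/v_2$ and $d\mu_t/dt=v_1$. So this derivative is nonzero at some $(t_0,x_0)$ with $x_0>x_*$.

Suppose it is positive. Choose $\eta>0$ so that it is positive whenever $|t-t_0|\le\eta$ and $|x-x_0|\le3\eta$. Define $h$ by $h'=1/v(t_0,\cdot)$. Along a quantile path,

$$\frac{d}{dt}h(X(t))=\frac{v(t,X(t))}{v(t_0,X(t))}.$$

On the rectangle, $x\mapsto v(t,x)/v(t_0,x)$ is strictly decreasing for $t<t_0$ and strictly increasing for $t>t_0$. The $h$-distance between two paths in the rectangle therefore shrinks before $t_0$ and grows after $t_0$.

Let $J=[x_0-2\eta,x_0+2\eta]$. Take $\delta<\eta$ so small that paths starting in $J$ at date $t_0-\delta$ or $t_0$ move by less than $\eta/2$ in time $\delta$. Then $\psi_-=\phi_{t_0,t_0-\delta}$ and $\psi_+=\phi_{t_0+\delta,t_0}$ satisfy the monotonicity conditions of Lemma A.3 on $J$. If the derivative is negative instead, exchange these two maps.

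Both maps exceed the identity, so every candidate's $z$ commutes with them on $(x_*,\infty)$. Take the date $t_0$ and the rank $u=G_{t_0}(x_0)$. A candidate with $|\tilde Q_{t_0}(u)-Q_{t_0}(u)|<\eta$ has $|z(x_0)-x_0|<\eta$. Hence $I_1\subseteq J$ and

$$z(I_1)\subseteq\big[z(x_0),\ \psi_+(\psi_-(z(x_0)))\big]\subseteq J.$$

By Lemma A.3, $z$ is the identity on $[x_0,\infty)$. Since (MV) holds, Lemma A.2 completes the proof. ∎

### A.6 Proof of Theorem 3

By (A.1) and left-continuity, Assumption 4 is equivalent to

$$\underline\rho(Q_{B_t}(u))\le Q_t(u)\le\overline\rho(Q_{B_t}(u))\quad\text{for all }t,u.\tag{A.3}$$

Call a set of triples *stable* if no step leaves it.

*Validity.* For a compatible counterfactual, the set $S=\{(t,x,u):Q_t(u)\le x\}$ is stable by Lemma 1. By (A.3), it contains all upper seeds and no lower seed. Hence $S^+\subseteq S\subseteq(S^-)^c$. This gives disjointness. Since $Q^S_t=Q_t$, it also gives the bounds.

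*Sharpness.* Suppose $S^+\cap S^-=\emptyset$, and let $S$ be $S^+$ or $(S^-)^c$. Then $S$ is stable and contains all upper seeds and no lower seed. So $\inf\{x:(t,x,v)\in S\}$ lies between $\underline\rho(Q_{B_t}(v))$ and $\overline\rho(Q_{B_t}(v))$. Taking left limits shows that $Q^S$ satisfies (A.3).

The function $Q_t^S$ is nondecreasing and left-continuous, so it is a quantile function. By step (a),

$$Q_t^S(u)\le x\iff (t,x_1,u_1)\in S\ \text{ for all }x_1>x,\ u_1<u.$$

To verify (2.1), suppose $A_t(x)<A_s(x')$ and $Q^S_t(u)\le x$. By right-continuity, some $x_1>x$ has $A_t(x_1)<A_s(x')$. For every $u_1<u$ we have $(t,x_1,u_1)\in S$, and step (b) gives $(s,x',u_1)\in S$. Thus $Q_s^S(u)\le x'$. As $u$ was arbitrary, (2.1) follows.

To verify (2.2), suppose $Q_{B_s}(v)<Q_{B_t}(u)$ and $Q_t^S(u)\le x$. By left-continuity, some $u_1<u$ has $Q_{B_s}(v)<Q_{B_t}(u_1)$. For every $x_1>x$ we have $(t,x_1,u_1)\in S$, and step (c) gives $(s,x_1,v)\in S$. Thus $Q_s^S(v)\le x$. As $x$ was arbitrary, (2.2) follows.

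Lemma 1 now supplies a structure with counterfactual $Q^S$. ∎

### A.7 Proof of Theorem 4

Let $\rho=r^{-1}$ and $w=(\pi\circ\rho)\,\rho'$. Then $b_t(y)=w(y)\,g_t(\rho(y))$ for $y>c$. Take a second structure in $\mathcal M$ that generates the data, and mark its components with tildes. The pairs $(\rho,w)$ and $(\tilde\rho,\tilde w)$ agree for large $y$. Let $y_0$ be the infimum of the $y>c$ such that they agree on $[y,\infty)$. Suppose $y_0>c$, and put $x_0=\rho(y_0)=\tilde\rho(y_0)$.

We have $g_3=\tilde g_3$ on $[x_0,\infty)$, hence $G_3=\tilde G_3$ there. For $t=1,2$, both structures satisfy (A.2), and $\phi_{3t}(x_0)>x_0$. So $g_t=\tilde g_t$ on a neighborhood of $x_0$.

Write $\lambda=b_2/b_1=(g_2/g_1)\circ\rho$. On some interval $[y_1,y_0]$ with $c<y_1<y_0$, we also have $\lambda=(g_2/g_1)\circ\tilde\rho$ and $\tilde\rho>x_*$. On this interval $\sigma=\rho^{-1}\circ\tilde\rho$ is continuous and strictly increasing, fixes $y_0$, and satisfies $\lambda\circ\sigma=\lambda$.

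Suppose $\sigma(y)\neq y$ for some $y\in[y_1,y_0]$. Let $y'$ be the smallest fixed point above $y$. One of $\sigma$ and $\sigma^{-1}$ maps $[y,y']$ into itself, and its iterates converge to $y'$. By continuity, $\lambda$ is constant on $[y,y']$, which is excluded.

So $\tilde\rho=\rho$ on $[y_1,y_0]$, and $\tilde w=b_1/(g_1\circ\rho)=w$ there. This contradicts the definition of $y_0$. Hence $\rho$ and $w$ are identified on $(c,\infty)$. They determine $x_*$, $r$, $\pi$ and the densities $g_t$ on $(x_*,\infty)$. ∎

### A.8 Proof of Theorem 5

All probabilities are conditional on $D=1$. By (LR), $G_t=B_t$ on $[\bar y,\infty)$. On $(-\infty,\bar y]$, absolute continuity passes from $(G_2,G_1)$ to $(B_2,B_1)$ through the common conditional distribution, so $\lambda$ exists.

When $Y_t\le\bar y$, define the randomized rank

$$V=m\{y:\lambda(y)<\lambda(Y_t)\}+U\cdot m\{y:\lambda(y)=\lambda(Y_t)\},$$

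with $U$ independent of the outcomes. Then $\lambda(Y_t)=\lambda^*(V)$ almost surely. On $[0,B_1(\bar y)]$, the variable $V$ has sub-density $1$ in period 1 and $\lambda^*$ in period 2.

*Validity.* Fix $x\le\bar y$ and let $a=G_1(x)$. The event $\{Y_t\le\bar y,\ V\le a\}$ has probability $a$ in period 1 and $L(a)$ in period 2. Its conditional probability given $Y_{t0}$ is the same in both periods, so it defines a randomized test of $Y_{t0}$ supported on $(-\infty,\bar y]$.

Because $dG_2/dG_1$ is nondecreasing, the Neyman–Pearson lemma shows that $\{Y_{t0}\le x\}$ has the smallest period-2 probability among such tests with period-1 probability $a$. Thus $G_2(x)\le L(G_1(x))$. By (A.2), $G_1=G_2\circ\phi$. The bound holds with equality for $k=1$, and it follows for larger $k$ by induction, since $L$ is nondecreasing.

*Sharpness.* The function $L$ is continuous, nondecreasing and convex, with $L(0)=0$ and $L(B_1(\bar y))=B_2(\bar y)<B_1(\bar y)$. So the pieces of $\overline G$ are nondecreasing and join continuously, and

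$$\overline G(\phi^{-k}(\bar y))\le\big(B_2(\bar y)/B_1(\bar y)\big)^k\to0.$$

Hence $\tilde G_1=\overline G$ and $\tilde G_2=\overline G\circ\phi^{-1}$ are continuous cdfs. They satisfy (A.2), and therefore Assumption 1 by the construction in A.1. They equal $B_1$ and $B_2$ above $\bar y$. On $(-\infty,\bar y]$ we have $\tilde G_2=L\circ\tilde G_1$, so the density ratio $\lambda^*\circ\tilde G_1$ is nondecreasing.

It remains to construct the response, which is a garbling in the sense of Blackwell (1953). For $x>\bar y$, set $Y_{t1}=x$. For $x\le\bar y$, draw $Y_{t1}$ from the period-1 conditional distribution of the observed outcome given $V=\overline G(x)$. On $\{Y_{t0}\le\bar y\}$, the variable $\overline G(Y_{t0})$ has sub-density $1$ in period 1 and $\lambda^*$ in period 2. Since $\lambda^*(V)=\lambda(Y_t)$, the resulting outcomes have distributions $m$ and $\lambda\,dm$ on $(-\infty,\bar y]$, as required. ∎

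### A.9 Proof of Corollary 3

By (A.2), the two groups share the growth map $\xi$ of $X_t$, and $\xi$ exceeds the identity. Let $\chi_0=Q_{A_2}\circ A_1$ and $\chi_1=Q_{B_2}\circ B_1$ be computed from observed wages. As in Corollary 1, $\chi_d\circ r_{c_d}=r_{c_d}\circ\xi$ on $(c_d+\kappa,\infty)$. For $x>c_1+\kappa$ and all large $k$, it follows that

$$\chi_1^k(r_{c_1}(x))=\xi^k(x)=\chi_0^k(r_{c_0}(x)).$$

The map $\chi_0$ is strictly increasing from $(c_0,\infty)$ into itself. So this equation identifies $r_{c_0}\circ r_{c_1}^{-1}$ on $(c_1,\infty)$. With $\Delta=c_1-c_0$, we therefore know

$$f(y)\equiv r_{c_0}\big(r_{c_1}^{-1}(c_1+y)\big)-c_0=\varrho\big(\varrho^{-1}(y)+\Delta\big),\qquad y>0.$$

Iterating gives $\varrho^{-1}(y)=f^k(y)-k\Delta$ for all large $k$. This identifies $\varrho$ and $\kappa$.

Finally, let $c\ge c_d$. A unit of group $d$ has $r_c(X_t)=c$ if $Y_t=c_d$, and $r_c(X_t)=r_c(r_{c_d}^{-1}(Y_t))$ otherwise. Its wage under $c$ is thus a known function of its observed wage. ∎

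### A.10 Proof of Theorem 6

(i) For any cdf $F$ and an i.i.d. sample of size at least $n$, $\mathbb P(\sup|\hat F-F|>\epsilon)\le2e^{-2n\epsilon^2}$ (Massart, 1990). So the event $E$ on which all $2T$ errors are at most $\epsilon$ has probability at least $1-\alpha$. On $E$,

$$Q_{\hat B_t}(u-\epsilon)\le Q_{B_t}(u)\le Q_{\hat B_t}(u+\epsilon),$$

and the same holds with $B_t$ and $\hat B_t$ exchanged. Every sample step or seed is then a population step or seed. Hence $\hat S^+\subseteq S^+$ and $\hat S^-\subseteq S^-$, which gives coverage.

(ii) Work on $E$, and let $S$ be $\hat S^+$ or $(\hat S^-)^c$. It is stable under sample steps, and it contains all sample upper seeds and no sample lower seed. Define the nondecreasing functions

$$z_t(x)=\inf\{y:(t,y,G_t(x))\in S\}.$$

On $E$, step (b) is a sample step whenever $A_t(y)+4\epsilon<A_s(y')$. Step (c) is a sample step whenever $Q_{B_s}(v+2\epsilon)<Q_{B_t}(u-2\epsilon)$. The first fact gives, for all $x$,

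$$\big|A_s\big(z_s(\phi_{st}(x))\big)-A_t\big(z_t(x)\big)\big|\le4\epsilon.\tag{A.4}$$

Each $Q_t$ is locally Lipschitz, and $r$ is strictly increasing above $x_*$. So the second fact and the seeds give, for small $\epsilon$ and for $x,x'$ in a fixed compact subset of $(x_*,\infty)$,

$$z_s(x')\le z_t(x)\quad\text{if }x'+K\epsilon\le x,\tag{A.5}$$

$$\underline\rho(r(x-K\epsilon))\le z_t(x)\le\overline\rho(r(x+K\epsilon)).\tag{A.6}$$

The constant $K$ may change from line to line, but it never depends on $n$ or on the sample.

*Step 1: Consistency.* Take any sequence of such functions with $\epsilon\to0$. By Helly's selection theorem, a subsequence converges pointwise in $[-\infty,\infty]$. By (A.4) and (A.5), the left-continuous versions of the limits satisfy (1) and (2) of Lemma A.1.

By (A.6), their common value is the identity for large $x$ in case 1. In case 2 it is finite for large $x$, so Lemma A.3 shows that it is the identity for large $x$. Lemma A.2 extends this to $(x_*,\infty)$. Monotone functions with a continuous pointwise limit converge locally uniformly. Therefore each $z_t$ converges to the identity locally uniformly on $(x_*,\infty)$, uniformly over samples in $E$.

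*Step 2: Approximate commutation.* Write $z=z_1$. Let $w$ be a composite growth map. Let $x$ range over a compact set on which $x$, $w(x)$ and all intermediate values exceed $x_*$. We claim that

$$z(w(x)-K\epsilon)-K\epsilon\le w(z(x))\le z(w(x)+K\epsilon)+K\epsilon.\tag{A.7}$$

By Step 1, all values involved stay in a compact set, on which the growth maps are Lipschitz and the control densities are bounded away from zero. For $w=\phi_{st}$, applying (A.5), (A.4) and (A.5) in turn gives

$$w(z(x))\le w\big(z_t(x+K\epsilon)\big)\le z_s\big(w(x+K\epsilon)\big)+K\epsilon\le z\big(w(x)+K\epsilon\big)+K\epsilon.$$

The lower bound is symmetric. The claim for compositions follows by induction.

Let $\mathcal O$ be the set of $x>x_*$ that have a neighborhood on which $z$ is uniformly within $O(\epsilon)$ of the identity. Since $w^{-1}$ is locally Lipschitz, (A.7) shows that $w(x)\in\mathcal O$ implies $x\in\mathcal O$.

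*Step 3: $\mathcal O$ contains all large numbers.* In case 1 this follows from (A.6).

In case 2, take $x_0$ as in the proof of Theorem 1(ii), and choose $x_1$ with $x_0<x_1<\min\{\psi_-(x_0),\psi_+(x_0)\}$. Put

$$I=[x_0,\psi_-^2(x_0)],\qquad I'=[x_1,\psi_-(x_1)],$$

so that $I'$ lies in the interior of $I$. Let $M=\sup_{x\in I}d(x,z(x))$, with $d$ as in Lemma A.3. By Step 1, $M$ is finite for small $\epsilon$.

For each $x\in I$ there is $k\ge0$, bounded over $I$, such that $w=\psi_-^{-k}\circ\psi_+$ sends $x$ into $I'$. The map $\psi_-^{-1}$ does not reduce $d$. On a compact neighborhood of $I$, the map $\psi_+$ multiplies $d$ by at least $1+\gamma$ for some $\gamma>0$. For small $\epsilon$ we have $w(x)\pm K\epsilon\in I$, so (A.7) gives

$$(1+\gamma)\,d(x,z(x))\le d\big(w(x),w(z(x))\big)\le M+K\epsilon.$$

Taking the supremum over $I$ yields $M\le K\epsilon/\gamma$. Hence $I'\subseteq\mathcal O$, and Step 2 with $w=\psi_-^{-k}$ gives $[x_1,\infty)\subseteq\mathcal O$.

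*Step 4: Conclusion.* By Lemma A.2, $\mathcal O=(x_*,\infty)$. Let period $t^*$ attain $u_*$. As $u$ ranges over a compact subset of $(u_*,1)$, the point $Q_{t^*}(u)$ ranges over a compact subset of $(x_*,\infty)$. By (A.5) and then (A.4), $|z_t(Q_t(u))-Q_t(u)|\le K\epsilon$ on that set, for every $t$. Applying this to a slightly larger compact set and taking left limits gives $|Q_t^S(u)-Q_t(u)|\le K\epsilon$. This holds for both ends of the band. ∎
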